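\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Exact Exceptional-Point Counts and Convergence Radii\\
for Null-Space SVD Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturbation series for the singular subspaces of $Z+\sigma\cE$ are limited by exceptional points, the complex noise levels at which two eigenvalue sheets meet. We prove that under real Gaussian noise these points count the estimation error. For every fixed $Z$, every size and every $\sigma$, the expected off-diagonal energy of $Z$ in the noisy singular bases equals $\sigma^2$ times the expected number of conjugate pairs of exceptional points of modulus larger than $\sigma$. For square matrices this is the risk of oracle singular-value shrinkage. The phases of the points are uniform, so the identity determines their whole mean distribution. We then find the limiting convergence radius of the null-space series for fixed rank, proportional rank and small nullity. It is the noise level at which the spectral gap closes on the real axis. For equal low-rank spikes we also obtain an explicit limit law for the nonzero exceptional points, and its median modulus is the BBP threshold.
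\end{abstract}

\section{Contributions}

Li, Cohen and Puzis \cite{LCP} study three features of the SVD null-space estimator: its risks, the exceptional points that limit its perturbation series, and the BBP threshold. They attribute all three to spectral mixing, but prove no quantitative relation between the location of these points and either the size of the risks or the threshold. We prove such relations.

\begin{enumerate}
\item The mean number of exceptional points outside a disk equals an expected estimation error at the corresponding real noise level, divided by $\sigma^2/2$ (Theorem~\ref{thm:count}). No gap, rank or size condition is needed. The mean distribution is also rotation invariant. For symmetric matrices, this invariance was known in size two \cite{ZVW} and was conjectured in general by Shapiro and Zarembo \cite[eq.~(4.9)]{SZ}.

\item The count gives exact formulas involving the oracle denoising risk and the empirical and generalization risks of \cite{LCP}. It also bounds, at every size, the probability that a projector series diverges (Section~\ref{sec:risk}).

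\item We give a variational formula for the limiting radius of the full-nullity series (Theorem~\ref{thm:radius}). It covers signals of rank proportional to the dimension. For simple nullity it becomes
\[
\rho^{-2}\sim\tr G+\sqrt{(\tau-m)\tr G^2},\qquad G=(ZZ^T)^+ .
\]

\item For equal spikes of rank $o(m)$, we compute the limit distribution of the nonzero exceptional points. Half of them lie inside the circle whose radius is the BBP threshold (Theorem~\ref{thm:median}).
\end{enumerate}

\section{Problem setting}

Fix $Z\in\R^{m\times\tau}$ with $2\le m\le\tau$, and put $r=\operatorname{rank}Z$ and $q_0=m-r$. The entries of $\cE\in\R^{m\times\tau}$ are independent standard Gaussians. For $s\in\C$ let
\[
A(s)=(Z+s\cE)(Z+s\cE)^T,
\]
with no complex conjugation. For $1\le q\le q_0$ and small $\sigma>0$, let $P_q(\sigma)$ project onto the $q$ smallest left singular vectors of $Z+\sigma\cE$. By Rellich's theorem \cite{Kato}, $P_q$ extends analytically to a neighborhood of zero. Its Taylor radius is denoted by $\rho_q$.

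If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $YY^T$, then
\[
\cD(Y)=\prod_{i<j}(\lambda_i-\lambda_j)^2
\]
is a homogeneous polynomial in $Y$ of degree $N=2m(m-1)$. Almost surely $D(s)=\cD(Z+s\cE)$ has degree $N$. We call all its roots \emph{exceptional points}, including the removable ones at zero. They form $N/2$ conjugate pairs, because $D\ge0$ on $\R$. Let $\nu$ be their counting measure with multiplicity, and let $\bar\nu=\E\nu$.

For real $\sigma>0$, take the SVD $Y=Z+\sigma\cE=\sum_{i=1}^m y_iu_iv_i^T$ with $y_1\ge\dots\ge y_m$, so that $\lambda_i=y_i^2$. Define
\begin{equation}
d_i=u_i^TZv_i,\qquad M(\sigma)=\sum_{i\ne j}(u_i^TZv_j)^2 .
\end{equation}
The \emph{mixing error} $M(\sigma)$ measures how far the noisy singular vectors are from diagonalizing the clean matrix.

Section~\ref{sec:count} also covers the \emph{symmetric model}. There $Z$ is real symmetric, and $\cE$ is a GOE matrix, standard Gaussian for the trace inner product. In that model $\lambda_i$ and $u_i=v_i$ are the eigenvalues and eigenvectors of $Y$ itself, and $N=m(m-1)$.

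\section{Exact count of exceptional points}\label{sec:count}

Jensen's formula counts roots through averages of $\log|D|$ over circles. We show that $\E\log|D|$ is constant on each circle, so that it can be evaluated on the real axis. Shapiro \cite{Sh} used the same potential for the pencils of two random matrices introduced in \cite{GSZ}. His observation that all elliptic laws have the same logarithmic energy is a large-size analogue of this constancy.

\subsection{Two differential identities}

Let $\Pi_Y$ be the orthogonal projector of matrix space onto the span of the $u_iv_j^T$ with $i\ne j$. Thus $M(\sigma)=\|\Pi_YZ\|_F^2$ and $\Pi_YY=0$. Derivatives below are taken in $Y$.

\begin{prop}[Harmonicity and divergence]\label{prop:diff}
In both models, on a dense open set of full measure,
\begin{equation}\label{eq:diff}
\Delta\log\cD=0,\qquad
\dv(\Pi_YZ)=-\tfrac12\langle\nabla\log\cD,Z\rangle .
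\end{equation}
Both $\log\cD$ and $\Pi_YZ$ are weakly differentiable, and their gradients are integrable against every nondegenerate Gaussian density.
\end{prop}

\begin{proof}
Put $\mathcal V=\prod_{i<j}(\lambda_i-\lambda_j)$ and $h_i=\partial_{\lambda_i}\log|\mathcal V|=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. The standard SVD differentiation formulas (see, for example, \cite{CST}) give
\[
\nabla y_i=u_iv_i^T,\qquad \Delta y_i=\frac{\tau-m}{y_i}+2y_ih_i .
\]
Hence the $\nabla\lambda_i$ are orthogonal, $|\nabla\lambda_i|^2=4\lambda_i$, and $\Delta\lambda_i=2(\tau-m+1)+4\lambda_ih_i$. Since $\sum_ih_i=0$,
\[
\Delta\log|\mathcal V|=4\sum_i\lambda_i(\partial_{\lambda_i}h_i+h_i^2)
=\frac4{\mathcal V}\sum_i\lambda_i\partial_{\lambda_i}^2\mathcal V .
\]
The last sum is an antisymmetric polynomial of lower degree than $\mathcal V$, so it vanishes.

Next write $\Pi_YZ=ZR-\sum_id_i\nabla y_i$, where $R=Y^+Y$. Since $d_i=\langle\nabla y_i,Z\rangle$ and $|\nabla y_i|\equiv1$, we have $\langle\nabla d_i,\nabla y_i\rangle=0$. Thus $\dv(d_i\nabla y_i)=d_i\Delta y_i$. Also
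\[
d(ZR)=ZY^+\,dY\,(I-R)+Z(I-R)\,dY^T\,(Y^+)^T .
\]
As linear maps of $dY$, the two terms have traces $(\tau-m)\tr(ZY^+)$ and $\tr(Z(I-R)Y^+)=0$. Therefore
\begin{equation}\label{eq:divR}
\dv(ZR)=(\tau-m)\tr(ZY^+)=(\tau-m)\sum_i d_i/y_i .
\end{equation}
It follows that $\dv(\Pi_YZ)=-2\sum_iy_ih_id_i$. This proves \eqref{eq:diff}, because $\nabla\log\cD=4\sum_iy_ih_iu_iv_i^T$.

We have $\Pi_YZ=\sum_{i\ne j}(u_iu_i^T)Z(v_jv_j^T)$. So both functions are smooth unless two singular values coincide, or $\tau>m$ and $Y$ loses rank. This algebraic set has codimension at least two, and almost every coordinate line misses it. Off this set, first-order perturbation theory bounds both gradients by a constant times
\[
\sum_{i<j}|y_i-y_j|^{-1}+(\tau-m)\sum_iy_i^{-1}.
\]
The SVD Jacobian $\prod_{i<j}|y_i^2-y_j^2|\prod_iy_i^{\tau-m}$ cancels these singularities. This gives integrability and weak differentiability.

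In the symmetric model, $\nabla\lambda_i=u_iu_i^T$ and $\Delta\lambda_i=h_i$. Thus $\Delta\log|\mathcal V|=\sum_i\partial_{\lambda_i}^2\mathcal V/\mathcal V=0$. Moreover, $\Pi_YZ=Z-\sum_id_i\nabla\lambda_i$ has divergence $-\sum_ih_id_i$, as required. Regularity follows in the same way from the Jacobian $|\mathcal V|$.
\end{proof}

\subsection{Independence of the phase}

We use the Carbery--Wright inequality \cite[Theorem~8]{CW}. If $Q\not\equiv0$ is a complex polynomial of degree at most $k$ in independent standard Gaussians, then $\Pr(|Q|^{1/k}\le\epsilon\,\E|Q|^{1/k})\le C\epsilon$, with $C$ absolute. Together with Markov's inequality, this gives
\begin{equation}\label{eq:CW}
\bigl\|\log|Q|-k\log\E|Q|^{1/k}\bigr\|_{L^2}\le Ck .
\end{equation}
By uniform integrability, $\E\log|Q|$ is therefore continuous in the coefficients of $Q\not\equiv0$.

\begin{prop}[Phase invariance]\label{prop:phase}
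Let $L=\sum_a\partial_a^2$, where $\partial_a$ are the holomorphic derivatives on $\C^d$. Suppose that a nonzero polynomial $F$ satisfies
\begin{equation}\label{eq:null}
F\,LF=\sum_a(\partial_aF)^2 .
\end{equation}
If $g$ is standard Gaussian in $\R^d$, $z\in\C^d$ and $s\ne0$, then $\E\log|F(z+sg)|$ depends on $s$ only through $|s|$.
\end{prop}

\begin{proof}
Let $g'$ be an independent copy of $g$, and put
\[
\xi_\alpha=z+s(g\cos\alpha+\mathrm ig'\sin\alpha),\qquad 0\le\alpha\le\pi/4 .
\]
The law of $\xi_{\pi/4}$ depends only on $|s|$. It suffices to show that $\E\log|F(\xi_\alpha)|$ is constant in $\alpha$.

For $f_\epsilon=\log(|F|^2+\epsilon)$, Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\frac{d}{d\alpha}\E f_\epsilon(\xi_\alpha)
=-2\sin(2\alpha)\,\Re\bigl(s^2\,\E Lf_\epsilon(\xi_\alpha)\bigr).
\end{equation}
By \eqref{eq:null}, wherever $F\neq0$,
\[
Lf_\epsilon=\frac{\epsilon\overline F\,LF}{(|F|^2+\epsilon)^2}
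=\sum_a\frac{\overline F}{F}\,\frac{\epsilon(\partial_aF)^2}{(|F|^2+\epsilon)^2}.
\]
Fix $\delta>0$. For $\alpha\in[\delta,\pi/4]$, the coordinates of $\xi_\alpha$ are independent and have continuous, uniformly bounded densities on $\C$. Condition on all but coordinate $a$, whose density we call $\varphi$. Almost surely $F$ becomes a nonzero polynomial $p$ in one variable. The $a$th summand vanishes if $p$ is constant. Otherwise its conditional mean is
\begin{equation}\label{eq:slice}
\int_\C\varphi\,\frac{\overline p\,p'}{p\,\overline{p'}}\,d\omega_\epsilon,
\qquad
d\omega_\epsilon=\frac{\epsilon|p'|^2}{(|p|^2+\epsilon)^2}\,d\mathrm{Area}.
\end{equation}
The measure $\omega_\epsilon$ has mass $\pi\deg p$, so \eqref{eq:slice} is uniformly bounded. As $\epsilon\downarrow0$, this mass concentrates at the roots of $p$. Near a root, choose a holomorphic coordinate $w$ with $p=w^k$. Then $\omega_\epsilon$ is invariant under rotations of $w$, and the integrand is $\overline w/w$ times a continuous function. Since $\overline w/w$ has angular mean zero, \eqref{eq:slice} tends to zero.

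Integrate \eqref{eq:interp} and let $\epsilon\downarrow0$. Dominated convergence shows that $\E\log|F(\xi_\alpha)|$ is constant on $[\delta,\pi/4]$. Continuity at $\alpha=0$ follows from \eqref{eq:CW}.
\end{proof}

\subsection{The counting identity}

\begin{theorem}[Exceptional points count the mixing error]\label{thm:count}
In the rectangular and symmetric models, for every $Z$ and every $\sigma>0$,
\begin{equation}\label{eq:count}
\boxed{\E M(\sigma)=\frac{\sigma^2}{2}\,\bar\nu\{|s|>\sigma\}.}
\end{equation}
The measure $\bar\nu$ is invariant under $s\mapsto e^{\mathrm i\phi}s$, and is therefore determined by \eqref{eq:count}.
\end{theorem}

\begin{proof}
In orthonormal coordinates, the first identity in \eqref{eq:diff} says that $\cD$ satisfies \eqref{eq:null} on a real open set. Being a polynomial identity, it holds for all complex matrices. By Proposition~\ref{prop:phase}, $U(s)=\E\log|D(s)|$ is radial. By \eqref{eq:CW}, $\E\bigl|\log|D(s)|\bigr|=O(1+|\log|s||)$. Fubini's theorem now gives $\bar\nu=(2\pi)^{-1}\Delta U$ as distributions, which proves rotation invariance.

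Jensen's formula gives
\[
U(\sigma)=\E\log\cD(\cE)+\int\log\max(\sigma,|s|)\,d\bar\nu(s).
\]
Hence the right derivative satisfies $\sigma U'(\sigma)=\bar\nu\{|s|\le\sigma\}$. On the other hand, homogeneity gives $U(\sigma)=N\log\sigma+\E\log\cD(Z/\sigma+\cE)$. By Proposition~\ref{prop:diff} we may differentiate under the expectation, and we obtain
\begin{equation}\label{eq:score}
\bar\nu\{|s|>\sigma\}=\E\langle\nabla\log\cD(Y),Z\rangle .
\end{equation}
Finally, $\Pi_YY=0$ implies $\Pi_YZ=-\sigma\Pi_Y\cE$. Stein's lemma and \eqref{eq:diff} yield
\[
\E M(\sigma)=-\sigma\E\langle\Pi_YZ,\cE\rangle
=-\sigma^2\E\dv(\Pi_YZ)
=\frac{\sigma^2}2\E\langle\nabla\log\cD(Y),Z\rangle .
\]
Comparison with \eqref{eq:score} proves \eqref{eq:count}.
\end{proof}

\section{Finite-sample risk and convergence}\label{sec:risk}

From now on we work in the rectangular model. Every estimator that keeps the noisy singular vectors has risk at least
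\[
R_{\mathrm{or}}(\sigma)=\E\min_{b\in\R^m}\Bigl\|Z-\sum_ib_iu_iv_i^T\Bigr\|_F^2 .
\]
Oracles of this kind are usually analyzed in a large-size limit; see \cite{BABP} for the symmetric case.

\begin{coro}[Oracle risk]
If $\tau=m$, then $R_{\mathrm{or}}(\sigma)/\sigma^2$ is the expected number of conjugate pairs of exceptional points with $|s|>\sigma$. In particular, it is nonincreasing in $\sigma$. If $\tau>m$, the term $(\tau-m)\E\tr(ZY^+)$ is added to this number.
\end{coro}

\begin{proof}
The minimum equals $M(\sigma)+\|Z(I-R)\|_F^2$, where $R=Y^+Y$. The second term is zero if $\tau=m$. In general it equals $-\sigma\langle Z(I-R),\cE\rangle$, and Stein's lemma with \eqref{eq:divR} gives its mean.
\end{proof}

\begin{coro}[Empirical and generalization risks]
Let $Z=HX$, where $H$ is fixed and $X$ is standard Gaussian and independent of $\cE$. Put $B=HH^T$ and $\ell_i=u_i^TB(B+\sigma^2I)^{-1}u_i$. With the expectation taken over both $X$ and $\cE$,
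\[
\boxed{\E\,\nu\{|s|>\sigma\}=4\,\E\sum_{i<j}\frac{\lambda_i\ell_i-\lambda_j\ell_j}{\lambda_i-\lambda_j}.}
\]
\end{coro}

\begin{proof}
Average \eqref{eq:score} over $X$ and use $\E[Z\mid Y]=B(B+\sigma^2I)^{-1}Y$. This replaces $y_id_i$ by $\lambda_i\ell_i$.
\end{proof}

The empirical risk of branch $i$ in \cite{LCP} is $\lambda_i/\tau$. If $B$ is $\beta$ times a projector, its generalization risk is $\sigma^2+(\beta+\sigma^2)\ell_i$. In that case the joint law of the two risks determines the mean distribution of the exceptional points.

\begin{coro}[Probability of divergence]\label{cor:div}
Let $K=r(2m-r-1)$. Then $\E M(\sigma)\le K\sigma^2$ for every $\sigma>0$, and
\[
\Pr\bigl(\rho_q\le\sigma\text{ for some }q\bigr)\le K-\E M(\sigma)/\sigma^2 .
\]
If the nonzero singular values of $Z$ are distinct, the right side tends to zero as $\sigma\downarrow0$.
\end{coro}

\begin{proof}
The $q_0$ smallest eigenvalues of $A(\sigma)$ are $O(\sigma^2)$. Thus $\nu\{0\}\ge2q_0(q_0-1)$, and there are at most $K$ nonzero pairs. The leading coefficients of these eigenvalues form the spectrum of a Wishart matrix \cite[Proposition~4]{LCP}, which is almost surely simple. So there are exactly $K$ nonzero pairs when the nonzero singular values are distinct. If $D$ has no root in $0<|s|\le\sigma$, every $P_q$ continues analytically past that disk. Apply Markov's inequality and \eqref{eq:count}.
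\end{proof}

The mean count also describes a single large realization.

\begin{prop}[Self-averaging]\label{prop:conc}
For $f\in C_c^2(\C)$ and an absolute constant $C$,
\[
\Bigl\|\int f\,d(\nu-\bar\nu)\Bigr\|_{L^2}\le Cm^{3/2}\|\Delta f\|_{L^1}.
\]
\end{prop}

\begin{proof}
When one row of $Y$ grows and the others stay fixed, interlacing keeps all but one eigenvalue of $YY^T$ bounded. Hence $\cD$ has degree at most $4(m-1)$ in each row. The Efron--Stein inequality over rows and \eqref{eq:CW} give $\operatorname{Var}\log|D(s)|\le Cm^3$ for $s\neq0$. Now apply Minkowski's inequality to $\int f\,d\nu=(2\pi)^{-1}\int\Delta f\,\log|D|$.
\end{proof}

\section{Convergence radius for signals of arbitrary rank}\label{sec:radius}

The usual sufficient conditions for convergence require the norm of the perturbation to be less than half the gap \cite{Kato,Xia}. We now locate the radius itself. In this section $Z$ and $\cE$ are divided by $\sqrt\tau$, which does not change $\rho_q$.

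Let $a_1,\dots,a_r$ be the nonzero eigenvalues of the rescaled $ZZ^T$, with $1\le r<m$. As $m\to\infty$, assume that
\begin{equation}\label{eq:regime}
\frac m\tau\to c\in(0,1),\quad \frac rm\to\alpha\in[0,1],\quad
\frac1r\sum_k\delta_{a_k}\to\mu,\quad \max_k\operatorname{dist}(a_k,\supp\mu)\to0,
\end{equation}
where $\mu$ has compact support and $a_-=\min\supp\mu>0$. Set
\[
\mu_1=c\alpha\mu+c(1-\alpha)\delta_0,\qquad \mu_2=\mu_1+(1-c)\delta_0 .
\]
For complex $w\notin\mathcal K=\{0\}\cup\supp\mu$, define
\begin{gather*}
g_j=\int\frac{d\mu_j(a)}{w-a},\qquad
k_j=\int\frac{d\mu_j(a)}{|w-a|^2},\qquad
\kappa=\int\frac{a\,d\mu_1(a)}{|w-a|^2},\\
\Phi=\kappa+|w|\sqrt{k_1k_2},\qquad \Phi_-=\kappa-|w|\sqrt{k_1k_2},\\
\zeta_s=w(1+s^2g_1)(1+s^2g_2),\qquad \gamma_s=\frac{g_1}{1+s^2g_1}.
\end{gather*}
Since $g_j=\overline wk_j-\kappa$ and $k_1<k_2$, we have $|g_1|<\Phi$. For real $\sigma$, the same identity gives
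\begin{equation}\label{eq:factor}
\Im\zeta_\sigma(w)=(1-\sigma^2\Phi)(1-\sigma^2\Phi_-)\,\Im w .
\end{equation}
For real $w$, the product of the two brackets is therefore $\zeta_\sigma'(w)$.

\subsection{A resolvent bound at complex noise levels}

We use two published results.

First, let $X=X_0+\sum_e\xi_eX_e$ be a $d\times d$ Hermitian matrix with independent standard Gaussians $\xi_e$. Let $X_{\mathrm{free}}$ be obtained by replacing the $\xi_e$ with free standard semicircular variables. Put $\varsigma^2=\|\sum_eX_e^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. By \cite{BBvH}, with probability at least $1-e^{-u^2}$, the spectrum of $X$ lies within
\begin{equation}\label{eq:BBvH}
C\bigl(\sqrt{v\varsigma}\,(\log d)^{3/4}+vu\bigr)
\end{equation}
of the spectrum of $X_{\mathrm{free}}$.

Second, for real $\sigma$, the measure $\tau^{-1}\sum_i\delta_{\lambda_i}$ converges almost surely to a measure $\pi_\sigma$ \cite{DS}. In our notation, the fixed-point equation of \cite{DS} states that $\int(\zeta_\sigma(w)-y)^{-1}d\pi_\sigma(y)=\gamma_\sigma(w)$ for large $|w|$.

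\begin{prop}[Eigenvalue-free region]\label{prop:res}
Let $\mathcal S=\{(s,w):w\notin\mathcal K,\ |s|^2\Phi(w)<1\}$. Almost surely, on every compact subset of $\mathcal S$, the matrix $(\zeta_s(w)-A(s))^{-1}$ exists and is uniformly bounded for all large $m$, and
\[
\tau^{-1}\tr(\zeta_s(w)-A(s))^{-1}\to\gamma_s(w)\quad\text{uniformly}.
\]
\end{prop}

\begin{proof}
Write $Z^\sharp=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$, and similarly $\cE^\sharp=\sum_e\xi_eX_e$. The covariance map of $\cE^\sharp$ is
\[
\eta(S)=\sum_eX_eSX_e=\tau^{-1}\diag\bigl((\tr S_{22})I_m,(\tr S_{11})I_\tau\bigr)+O(\|S\|/\tau).
\]
Its free model is $\mathsf L+\mathsf L^*$, where $\mathsf L=\sum_eX_e\otimes l_e$ and the creation operators satisfy $l_e^*l_f=\delta_{ef}$. Thus $\mathsf L^*S\mathsf L=\eta(S)$.

Fix $(s,w)\in\mathcal S$, choose $\omega$ with $\omega^2=w$, and put $\mathsf R=(\omega-Z^\sharp)^{-1}$. We use a Fock-space factorization of the kind employed in \cite{Le}:
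\begin{equation}\label{eq:fock}
(1-s\mathsf L^*\mathsf R)\,\mathsf R^{-1}(1-s\mathsf R\mathsf L)
=\omega+s^2\eta(\mathsf R)-Z^\sharp-s(\mathsf L+\mathsf L^*).
\end{equation}
Here $\omega+s^2\eta(\mathsf R)=\Lambda+o(1)$, where
\[
\Lambda=\omega\diag\bigl((1+s^2g_2)I_m,(1+s^2g_1)I_\tau\bigr).
\]
The positive map $T(S)=\eta(\mathsf R^*S\mathsf R)$ satisfies $\|(\mathsf R\mathsf L)^n\|^2=\|T^n(I)\|$. The SVD of $Z$ gives
\[
T\bigl(\diag(p_1I,p_2I)\bigr)=\diag\bigl((\kappa p_1+|w|k_2p_2)I,\ (|w|k_1p_1+\kappa p_2)I\bigr)+o(1).
\]
Hence $T(S_0)\le(\Phi+o(1))S_0$ for $S_0=\diag(\sqrt{k_2}\,I,\sqrt{k_1}\,I)$, and so $\|T^n(I)\|\le C(\Phi+o(1))^n$. Since $|s|^2\Phi<1$, the Neumann series for $(1-s\mathsf R\mathsf L)^{-1}$ is bounded uniformly for large $m$. Taking adjoints and conjugating $s$ and $\omega$ gives the same bound for the first factor. Thus \eqref{eq:fock} has a uniformly bounded inverse.

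Apply \eqref{eq:BBvH} to the Hermitian dilation of $\Lambda-Z^\sharp-s\cE^\sharp$, with $\varsigma=O(1)$, $v=O(\tau^{-1/2})$ and $u=\log\tau$. By the Borel--Cantelli lemma, this matrix almost surely has a bounded inverse for all large $m$. The bound is uniform on compact subsets of $\mathcal S$, and the matrix is locally Lipschitz in $(s,\omega)$, uniformly in $m$. A finite net therefore gives the bound simultaneously on such a subset. The upper left block of the inverse is
\[
\omega(1+s^2g_1)\,(\zeta_s(w)-A(s))^{-1},
\]
and $|s^2g_1|<1$. This proves the first claim.

The traces are now locally bounded holomorphic functions on the connected set $\mathcal S$. They converge to $\gamma_s(w)$ for rational $s$ and large $|w|$. Vitali's theorem extends the convergence to $\mathcal S$.
\end{proof}

\subsection{The limiting radius}

\begin{theorem}[Full-nullity radius]\label{thm:radius}
Assume \eqref{eq:regime}, and define
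\begin{equation}
\boxed{\sigma_\star^{-2}=\inf_{0<w<a_-}\Phi(w).}
\end{equation}
Almost surely $\liminf\rho_{q_0}\ge\sigma_\star$. Moreover, $\rho_{q_0}\to\sigma_\star$ almost surely in each of the following cases.
\begin{enumerate}
\item[(a)] Proportional rank: $0<\alpha<1$ and $\int(a-a_-)^{-2}d\mu(a)=\infty$.
\item[(b)] Small nullity: $\alpha=1$. Then
\[
\sigma_\star^{-2}=c\int a^{-1}d\mu+\Bigl(c(1-c)\int a^{-2}d\mu\Bigr)^{1/2}.
\]
\item[(c)] Fixed rank $r$. Then $\sigma_\star=\sqrt{a_-}/c^{1/4}$.
\end{enumerate}
\end{theorem}

The integral condition in (a) holds if $\mu$ has an atom or a square-root edge at $a_-$. By \eqref{eq:factor}, $\sigma_\star$ is the first level at which $\zeta_\sigma'$ is nowhere positive on $(0,a_-)$. This is the known criterion for a gap to close at real noise levels \cite{Ca}. The theorem shows that no complex noise level creates an earlier singularity, and that the series cannot converge past this level.

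\begin{proof}
Write $P=P_{q_0}$, and fix a realization on which Proposition~\ref{prop:res} holds and $\|\cE\|$ stays bounded.

\emph{Lower bound.} On a circle $|w|=w_0$ that avoids $\mathcal K$, we have $|w-a|\ge|w_0-a|$ for all $a\ge0$. Hence $\Phi(w)\le\Phi(w_0)$. If $\sigma^2\Phi(w_0)<1$, then for large $m$ the integral
\begin{equation}\label{eq:riesz}
\frac1{2\pi\mathrm i}\oint_{|w|=w_0}(\zeta_s(w)-A(s))^{-1}\zeta_s'(w)\,dw
\end{equation}
is holomorphic in $|s|<\sigma$. For $w_0<a_-$ it equals $P(s)$ near zero, because $\zeta_0(w)=w$. Optimizing $w_0$ proves the lower bound.

For the upper bounds, suppose that $\rho_{q_0}>\sigma_1>\sigma_\star$ along a subsequence. The identities $P^2=P$, $AP=PA$ and $\tr P=q_0$ persist on $|s|<\sigma_1$. For a polynomial $f$, the function $\tr(f(A)P)$ is therefore a sum of $f$ over $q_0$ eigenvalues of $A(s)$. It is $O(q_0)$, however large $\|P\|$ may be. This allows us to apply Vitali's theorem.

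\emph{Case (a).} The function $\Phi$ tends to infinity at both ends of $(0,a_-)$, so it has an interior minimizer $w_0$. On the circle $w=w_0e^{\mathrm i\phi}$, it is a smooth function of $1-\cos\phi$ with negative derivative. Take a rational $\sigma$ slightly above $\sigma_\star$. Then $\sigma^2\Phi=1$ at exactly two angles $\pm\psi$, with $\psi^2\asymp\sigma-\sigma_\star$. By \eqref{eq:factor}, both have the same real image $b=\zeta_\sigma(w_0e^{\pm\mathrm i\psi})$.

For $|s|<\sigma_\star$, Proposition~\ref{prop:res} and \eqref{eq:riesz} give
\[
\tau^{-1}\tr\bigl((A(s)-b)P(s)\bigr)\to
J(s)=\frac1{2\pi\mathrm i}\oint_{|w|=w_0}(\zeta_s-b)\,\gamma_s\,\zeta_s'\,dw .
\]
Since $|g_1|<\Phi$, the function $J$ is holomorphic on a slightly larger disk. By Vitali's theorem, the convergence also holds at $s=\sigma$. The sum of $\lambda_i-b$ over any set of indices is at least $-\sum_i(b-\lambda_i)_+$. Consequently
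\begin{equation}\label{eq:kyfan}
J(\sigma)\ge-\int(b-y)_+\,d\pi_\sigma(y).
\end{equation}
We contradict this by splitting the circle at $\pm\psi$.

On the long arc $\psi<\phi<2\pi-\psi$, Proposition~\ref{prop:res} gives $\gamma_\sigma=\int(\zeta_\sigma-y)^{-1}d\pi_\sigma(y)$. By \eqref{eq:factor}, the image of this arc leaves $b$ transversally, passes through the upper half-plane to $\zeta_\sigma(-w_0)$, and returns to $b$ along the conjugate path. The point $\zeta_s(-w_0)$ is negative at $s=0$ and stays a positive distance from the spectrum for $0\le s\le\sigma$. It thus ends to the left of $\supp\pi_\sigma$. The image curve therefore winds once around the points of $\supp\pi_\sigma$ below $b$, and not around those above $b$. Transversality keeps $(\zeta_\sigma-b)/(\zeta_\sigma-y)$ bounded, so Fubini's theorem applies. The long arc contributes exactly the right side of \eqref{eq:kyfan}.

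After integration by parts, the short arc contributes
\begin{equation}\label{eq:short}
\frac1{4\pi}\int_{-\psi}^{\psi}(\zeta_\sigma-b)^2\,\bigl(-w\gamma_\sigma'(w)\bigr)\,d\phi ,
\end{equation}
which is real by conjugation symmetry. Since $\gamma_\sigma'(w_0)=-k_1/(1+\sigma^2g_1)^2$, the last factor is a positive constant plus $O(\psi)$. By \eqref{eq:factor}, $|\Im\zeta_\sigma|\asymp|\phi|(\psi^2-\phi^2)$ on this arc.

The function $\Re\zeta_\sigma$ is even in $\phi$. Its quadratic Taylor coefficient vanishes at $\sigma=\sigma_\star$, because minimality of $w_0$ gives $\zeta_{\sigma_\star}'(w_0)=\zeta_{\sigma_\star}''(w_0)=0$. That coefficient is therefore $O(\psi^2)$, and $\Re(\zeta_\sigma-b)=O(\psi^4)$. Thus \eqref{eq:short} is at most $-C^{-1}\psi^7+O(\psi^8)$. This is negative for $\sigma$ close to $\sigma_\star$, contradicting \eqref{eq:kyfan}.

\emph{Cases (b) and (c).} In (b), $w^2k_2=1-c+w^2k_1$ for real $w$, so $\Phi$ is real analytic near zero and increasing on $[0,a_-)$. Put $w_\star=0$. In (c), $\Phi=\sqrt c/|w|$; put $w_\star=a_-$. In both cases $w_\star$ is isolated in $\mathcal K$, and $\zeta_s$ is holomorphic there. Also $\Phi(w_\star)=\sigma_\star^{-2}>\Phi_-(w_\star)$ and $\Phi'(w_\star)\ne0$. This gives the stated values of $\sigma_\star$.

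Let $P_\star(s)$ be the projector of the cluster issuing from the eigenvalues of $ZZ^T$ that tend to $w_\star$. In (b) it is $P$. In (c) it is the integral \eqref{eq:riesz}, with $w_0$ slightly above $a_-$, minus $P$. So in both cases it is holomorphic on a fixed disk of radius greater than $\sigma_\star$.

Apply Proposition~\ref{prop:res} on arbitrarily small circles around $w_\star$. For small $|s|$, it shows that all eigenvalues of this cluster tend to $\zeta_s(w_\star)$. Therefore
\[
\frac{\tr\bigl((A(s)-\zeta_s(w_\star))^2P_\star(s)\bigr)}{\operatorname{rank}P_\star}\to0 .
\]
By Vitali's theorem, this persists at real $\sigma$ slightly above $\sigma_\star$. Hence $A(\sigma)$ has an eigenvalue tending to $\zeta_\sigma(w_\star)$.

By \eqref{eq:factor}, however, $\zeta_\sigma$ has a nondegenerate real extremum near $w_\star$, at the point where $\sigma^2\Phi=1$. The point $w_\star$ lies on the side where $\sigma^2\Phi>1$. On the other side there is a point $w'\notin\mathcal K$ with $\sigma^2\Phi(w')<1$ and $\zeta_\sigma(w')=\zeta_\sigma(w_\star)$. Proposition~\ref{prop:res} keeps the spectrum away from this value, a contradiction.
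\end{proof}

\section{Relation to the BBP transition}

We return to unscaled matrices. Suppose that $Z$ has $r$ nonzero singular values, all equal to $\theta\sqrt\tau$. The spikes separate from the noise bulk for $\sigma<\sigma_{\mathrm{BBP}}=\theta/c^{1/4}$ \cite{BBP,BGN}. For fixed $r$, this is the radius in Theorem~\ref{thm:radius}(c). Separation of a rank-one outlier at imaginary coupling was studied for Wigner matrices in \cite{DE}. The counting identity shows that the threshold is also visible in the bulk of the exceptional points.

\begin{theorem}[The BBP threshold is the median modulus]\label{thm:median}
Let $m/\tau\to c\in(0,1)$ and $1\le r=o(m)$. For $\sigma>0$ put
\[
x=\frac{\sigma^2}{\theta^2},\qquad h=\frac{cx(1+x)}{1+cx},
\]
so that $h=1$ exactly when $\sigma=\sigma_{\mathrm{BBP}}$. Then $\bar\nu\{s\ne0\}\sim4rm$, and
\begin{equation}\label{eq:law}
\boxed{\frac{\bar\nu\{0<|s|\le\sigma\}}{4rm}\longrightarrow
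\begin{cases}h/2,&\sigma\le\sigma_{\mathrm{BBP}},\\
1-1/(2h),&\sigma\ge\sigma_{\mathrm{BBP}}.\end{cases}}
\end{equation}
If also $r/\sqrt m\to\infty$, the same limits hold for $\nu$ in probability. The median modulus of the nonzero exceptional points then converges in probability to $\sigma_{\mathrm{BBP}}$.
\end{theorem}

\begin{proof}
Write $Z=\theta\sqrt\tau\,U_0V_0^T$, $p_i=U_0^Tu_i$ and $q_i=V_0^Tv_i$. Then
\begin{equation}\label{eq:mix}
\frac{M(\sigma)}{\theta^2\tau r}=\frac1r\sum_i\|q_i\|^2-\frac1r\sum_i(p_i^Tq_i)^2\in[0,1].
\end{equation}
We evaluate this by the resolvent method of \cite{BGN}. Error terms are in operator norm and in probability. From here on, $Y$ is divided by $\sigma\sqrt\tau$.

By invariance, we may take $U_0$ and $V_0$ to be independent Haar frames. Put $S=\diag(U_0,V_0)$. For nonreal $z$, the Marchenko--Pastur law gives
\[
S^T(z-\cE^\sharp/\sqrt\tau)^{-1}S=\diag(\phi_1,\phi_2)\otimes I_r+o(1),
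\qquad \phi_1=\frac{1+\chi}z,\quad\phi_2=\frac{1+c\chi}z,
\]
where $\chi=\phi_1\phi_2$ is the root of $z^2\chi=(1+\chi)(1+c\chi)$ with $|\chi|\le c^{-1/2}$. Indeed, given $\cE$, each bilinear form is Lipschitz in the frames. It deviates from its mean by $\epsilon$ with probability at most $Ce^{-m\epsilon^2/C}$, and a net of size $e^{O(r)}$ suffices. The resolvent identity now yields
\[
S^T(z-Y^\sharp)^{-1}S=\Gamma(z)\otimes I_r+o(1),\qquad
\Gamma=\frac1{1-\chi/x}\begin{pmatrix}\phi_1&\chi/\sqrt x\\ \chi/\sqrt x&\phi_2\end{pmatrix}.
\]
Let $d\Gamma$ be the matrix measure with this Cauchy transform. Resolvent functions span a dense subspace of $C_0(\R)$, so
\begin{equation}\label{eq:spec}
S^Tf(Y^\sharp)S=\Bigl(\int f\,d\Gamma\Bigr)\otimes I_r+o(1),\qquad f\in C_0(\R).
\end{equation}

At $z=0$ we have $\chi=-1$. The only atom there is in the $(2,2)$ entry, and its mass is $(1-c)x/(1+x)$. Any other atom requires $\chi=x$. For $cx^2>1$ this is impossible. For $cx^2=1$ the denominator vanishes only to order one half, so there is no atom. For $cx^2<1$ there are atoms at $\pm y_\star$, where $y_\star^2=(1+x)(1+cx)/x>(1+\sqrt c)^2$. The residue at $y_\star$ has positive diagonal entries, and its off-diagonal entry is $b/2$, where
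\[
b=\frac{(1-cx^2)_+}{\sqrt{(1+x)(1+cx)}} .
\]

The matrix $Y(I-V_0V_0^T)$ contains only noise, so $y_m\ge1-\sqrt c-o(1)$. The kernel of $Y^\sharp$ is therefore isolated. By \eqref{eq:spec}, the first term in \eqref{eq:mix} tends to
\[
1-\frac{(1-c)x}{1+x}=\frac{1+cx}{1+x}.
\]

Suppose that $cx^2<1$. By Weyl's inequality, $y_{r+1}\le1+\sqrt c+o(1)$. Apply \eqref{eq:spec} to narrow bumps at $y_\star$. The right side has rank $r$ up to $o(1)$, so $y_1,\dots,y_r$ all tend to $y_\star$. The square matrices $\mathsf P=(p_1,\dots,p_r)$ and $\mathsf Q=(q_1,\dots,q_r)$ then satisfy
\[
\mathsf P\mathsf P^T=b'I+o(1),\qquad \mathsf P\mathsf Q^T=bI+o(1),
\]
with $b'>0$. Thus $\mathsf Q^T\mathsf P=\mathsf P^{-1}(\mathsf P\mathsf Q^T)\mathsf P=bI+o(1)$. These $r$ indices contribute $b^2+o(1)$ to the second term in \eqref{eq:mix}.

The remaining singular values, or all of them if $cx^2\ge1$, lie in a compact interval on which $d\Gamma_{11}$ has no atom. Cover it by finitely many bumps of small mass. Then \eqref{eq:spec} gives $\max\|p_i\|\to0$ over these indices. Their contribution vanishes, since $\sum_i\|q_i\|^2\le r$.

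Bounded convergence and Theorem~\ref{thm:count} now give
\[
\frac{\bar\nu\{|s|>\sigma\}}{4rm}\to\frac1{2cx}\Bigl(\frac{1+cx}{1+x}-b^2\Bigr)
=\begin{cases}1-h/2,&cx^2\le1,\\ 1/(2h),&cx^2\ge1.\end{cases}
\]
This limit tends to one as $\sigma\downarrow0$, while $\nu\{s\ne0\}\le2K\le4rm$. This proves the claims for $\bar\nu$. If $r/\sqrt m\to\infty$, then $m^{3/2}=o(rm)$. Proposition~\ref{prop:conc}, applied to smooth approximations of disks, transfers the limits to $\nu$. The median converges because \eqref{eq:law} is continuous and strictly increasing.
\end{proof}

For fixed rank, every disk smaller than the BBP disk thus contains on average order $m$ nonzero exceptional points. By Theorem~\ref{thm:radius}, they are asymptotically harmless to the full-nullity projector. Reducing the retained nullity cuts through a cluster and can expose such internal collisions.

\begin{observation}[Scope]
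All results are proved for real Gaussian noise. The lower bound in Theorem~\ref{thm:radius} holds throughout \eqref{eq:regime}, and the matching upper bound is proved in cases (a)--(c). For $q<q_0$ we prove Corollary~\ref{cor:div}, but no limit law for $\rho_q$. For bounded rank, Theorem~\ref{thm:median} concerns the mean counting measure only.
\end{observation}

\section{Conclusion}

Under Gaussian noise, the singularities of the SVD and its statistical error are tied together at every size. On average, each conjugate pair of exceptional points beyond the noise level accounts for exactly $\sigma^2$ of mixing error, and the phases are uniform. In high dimension, the full-nullity series converges up to the level at which the real spectral gap closes. This holds for proportional rank and simple nullity as well as for finitely many spikes. For equal low-rank spikes, the BBP threshold divides the nonzero exceptional points into two asymptotically equal halves.

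\end{document}
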